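# The travelling salesman problem on smooth curves: a polynomial whose degree does not depend on the curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In the constrained travelling salesman problem, the cities lie on a fixed finite family of compact smooth curves that have finitely many intersections and no tangential contacts. Rubinstein, Thomas & Wormald solved this problem in polynomial time, with a degree that depends on the family. We show that the degree need not depend on the family. For every such family, in Euclidean space of any dimension, an optimal tour through $n$ cities can be computed with $O(n^{56})$ real arithmetic operations, and only the constant factor depends on the curves. The same holds if half-lines with pairwise distinct directions are added, and in particular for every fixed arrangement of pairwise non-parallel lines.

**Keywords.** Combinatorial optimization; Euclidean travelling salesman problem; well-solvable special cases; treewidth.

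## 1 Introduction

The *Euclidean travelling salesman problem* (TSP) asks for a shortest closed route through $n$ given points, called cities. It is NP-hard (Papadimitriou [7]), and much effort has gone into finding geometric restrictions that make it easy; see the survey by Burkard & al [2].

A classical restriction confines the cities to a few curves. Cutler [4] treated three parallel lines, Rote [8] treated $k$ parallel lines, and Deineko & Woeginger [5] treated a convex polygon with $k$ lines inside. In the last two results the degree of the running time grows linearly with $k$. For general point sets of fractal dimension one, Sidiropoulos & Sridhar [10] obtained quasi-polynomial time.

Curves that may cross were handled by Rubinstein, Thomas & Wormald [9]. Call a finite family $\mathcal C$ of curves in $\mathbb R^d$ *admissible* if

1. every curve is continuously differentiable and parametrized by arc length on a compact interval;
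2. only finitely many pairs of distinct parameter values, on the same curve or on different curves, give the same point;
3. at every point, the branches of the curves leave in pairwise distinct directions.

The *Constrained TSP* is the Euclidean TSP with all cities on a fixed admissible family. The paper [9] solves it in the plane in polynomial time, by a dynamic program that records the tour edges crossing certain cuts. The number of these edges, and with it the degree of the polynomial, depends on $\mathcal C$. Çela, Deineko & Woeginger [3] pointed out how large this degree can be. By a detailed analysis of one configuration, the two coordinate axes, they obtained an $O(n^2)$ algorithm for it. This raises the question whether the degree really has to grow with the number of curves and crossings.

**Contribution of this paper.** We show that it does not.

**Theorem 1.1** *For every fixed admissible family $\mathcal C$ in $\mathbb R^d$, the Euclidean TSP with $n$ cities on $\mathcal C$ can be solved in $O(n^{56})$ time. The hidden constant depends on $\mathcal C$.*

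**Theorem 1.2** *The same holds if $\mathcal C$ also contains finitely many half-lines with pairwise distinct directions, provided that conditions 2 and 3 hold for the whole family. In particular, it holds for every fixed set of pairwise non-parallel lines.*

Time is measured on a real RAM that can take square roots and extract the binary exponent of a number. Each city is given together with its curve and its parameter value. To our knowledge, no exponent independent of $\mathcal C$ was known before. We have not optimized the value 56, and the algorithm is not meant to be practical.

The idea is as follows. We cut the curves into short cells. An optimal tour may have many edges between different curves, and each of them can end at up to $n$ places within a cell. We prove that these choices hardly interact. The proof has two geometric ingredients. First, three long edges cannot leave a small region unless two of them split the tour into two well-separated pieces. Second, edges that meet in the interior of a cell obey the law of reflection, so a sequence of interacting edges escapes from a crossing as a billiard ball escapes from a wedge.

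Sections 3 to 7 each establish one structural property of optimal tours. Section 8 gives the algorithm, and Section 9 treats half-lines.

Several tools come from earlier work. Bounding the number of tour edges that leave a small region is the central idea of [9], and it also appears in [3] and in Smith & Wormald [11]. Lemma 2.2 and Section 3 are in that spirit. Theorem 4.1(b) uses a form of Fleischner's splitting lemma [6]. The billiard invariant in Section 6 is classical; see [12].

## 2 Preliminaries

Throughout, $T$ is an optimal tour with a fixed orientation, and OPT is its length. We write $|xy|$ for distance and $B(o,t)$ for a closed ball. All exchange arguments rest on one fact: a connected multigraph with even degrees, whose edges are curves that together pass through all cities, has length at least OPT. In Sections 2 to 7, the constants in $O(\cdot)$ are absolute.

**Lemma 2.1** *If $|ou|,|ou'|\ge s$ and the angle $uou'$ is at most $\pi-\varphi$, then*
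$$|ou|+|ou'|-|uu'|\ \ge\ 2s\,(1-\cos(\varphi/2))\ \ge\ s\varphi^2/5 .$$
*If the angle is at most $120^\circ$, the left-hand side exceeds $s/4$.*

**Proof.** Cut the corner between the two points at distance $s$ from $o$. □

**Lemma 2.2** *At most four edges of $T$ meet $B(o,t)$ and have an end at distance at least $20t$ from $o$.*

**Proof.** Otherwise, after reversing $T$ if necessary, three such edges have their heads that far away. Two of these heads $u,u'$ subtend an angle of at most $120^\circ$ at $o$. Let $p,p'$ be points of the two edges in $B(o,t)$. Replacing $pu,p'u'$ by $pp',uu'$ gives a closed walk and saves more than $5t-4t$. □

Let $\theta\le1$ be a positive lower bound on the angles between branches at a common point. Let $m\ge2$ bound the number of branches at a point, and put $\lambda=\theta/100$.

**Lemma 2.3** *For every small $\varepsilon>0$, the curves can be rescaled and divided into finitely many* arcs *with disjoint interiors, whose endpoints we call* nodes, *so that the following hold.*

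- *(A1) Every arc has length between 1 and 2, and its unit tangents differ by at most $\varepsilon$.*
- *(A2) Let $y$ be interior to an arc, and let $\rho(y)$ be its distance to the nearer endpoint. Every point of $\mathcal C$ outside the interior of this arc has distance at least $\lambda\rho(y)$ from $y$.*
- *(A3) For a node $o$, the ball $B(o,\lambda)$ meets only the at most $m$ arcs incident with $o$. Points on two different such arcs subtend an angle of at least $\theta/2$ at $o$.*

**Proof.** Around every intersection and every end of a curve, choose a ball that meets only the branches at its centre. Make it so small that each branch stays within angle $\theta/10$ of its tangent. By compactness there is $\sigma>0$ such that, away from the inner halves of these balls, a ball of radius $\sigma$ meets only one nearly straight piece of curve.

Take $\ell$ much smaller than all these radii, and so small that tangents vary by at most $\varepsilon$ over length $2\ell$. Cut the curves at the intersections, divide the pieces into arcs of length between $\ell$ and $2\ell$, and rescale by $1/\ell$. □

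We fix constants
$$1/\Lambda\ \gg\ \eta\ \gg\ \kappa\ \gg\ \delta\ \gg\ \varepsilon ,$$
each sufficiently small in terms of $\theta$, $m$ and its predecessors. Here $\Lambda$ is a power of two and $1/\delta$ is an integer. Lemma 2.3 is applied last. None of the constants depends on the number of arcs.

The points of an arc with $\rho(y)=2^{i\delta}$ for an integer $i$ are its *cut points*. If a city lies on a cut point, we regard the cut point as moved infinitesimally away from the nearer node. The cut points divide the arcs into *cells*, and a cell containing $y$ has diameter at most $2\delta\rho(y)$.

The first and the last city of each cell are *marked*, and so are cities at nodes. The unmarked cities of a cell, if there are any, form its *core*.

We picture each arc as running from left to right. For $y$ interior to an arc, $I(y)$ is the interval of the arc within distance $\lambda\rho(y)/30$ of $y$. For an interval $J$, put $\rho^*(J)=\max_J\rho$.

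## 3 The structure of optimal tours: few passes along an arc

An edge of $T$ is *inner* if both ends are interior to the same arc. Otherwise it is a *chord*. An inner edge *spans* the points of the arc strictly between its ends.

A *strand* is a maximal path of inner edges. It splits at its *turning points* into monotone *runs*. A run *covers* the closed interval between its ends, and containment of runs refers to these intervals. Ends of chords and turning points are called *special*.

**Theorem 3.1** *Let $y$ be interior to an arc.*

- *(a) At most four chords end in $I(y)$, and at most ten runs cover $y$.*
- *(b) An interval that contains no end of a chord contains at most 20 turning points. Hence $I(y)$ contains at most 104 special points.*
- *(c) At most 24 edges of $T$ leave any subinterval of $I(y)$.*

The proof uses three lemmas.

**Lemma 3.2** *If an inner edge $e$ spans an end $y$ of a chord $f$, then $T$ traverses $e$ and $f$ in opposite directions, up to an angle of $O(\varepsilon/\sqrt\lambda)$.*

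**Proof.** After reversing $T$ if necessary, $f$ runs from $y$ to $u$ and $e$ runs from $p$ to $q$. Put $s=\min(|py|,|yq|)\le\rho(y)$. Routing $e$ through $y$ costs $O(\varepsilon^2s)$.

The walk now leaves $y$ along both $yq$ and $yu$. These two edges can be replaced by $qu$, by reversing the part of the walk between them. Both have length at least $\lambda s$, so Lemma 2.1 gives the claim. □

Of two consecutive runs, one always contains the other.

**Lemma 3.3** *Traverse a strand in either direction. If a run is contained in the next run, then it is the first run. Hence a strand consists of a main run that covers the whole strand, and at most one further run at each end.*

**Proof.** We first show that no run is contained in both of its neighbours. Suppose that such a run goes leftwards from $b$ to $c$. Let $p$ be the last city left of $c$ on the preceding run, and let $q$ be the first city right of $b$ on the following run. The tour from $p$ to $q$ has length at least
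$$|pb|+|bc|+|cq|\ \ge\ |pc|+|bq|+2|bc| .$$
It is shorter to go from $p$ to $c$, along the arc to $b$, and then to $q$.

So if some run other than the first is contained in the next one, the first three runs are increasing. The second and the third run then span the initial city of the strand in opposite directions. This contradicts Lemma 3.2. □

If $T$ has no chord at all, the first paragraph shows that $T$ consists of two runs, and Theorem 3.1 is immediate.

**Lemma 3.4** *A run that covers an interval $J=[a,b]$ can be rerouted through $a$, along the arc, and through $b$, at an extra cost of at most $\varepsilon\rho^*(J)$. If $J$ has length at least $2\varepsilon\rho^*(J)$, then at most two runs cover $J$.*

We call this operation *flattening* the run over $J$.

**Proof.** Let $p$ be the last city of the run up to $a$, and let $q$ be its first city from $b$ on. The shorter of $pa$ and $bq$ has length at most $\rho^*(J)$, and $J$ has length at most $3\rho^*(J)$. Projection onto the direction of the longer one shows that the new route has length $|pq|+O(\varepsilon^2\rho^*(J))$.

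If three runs cover $J$, flatten all three and delete two of the three copies of $J$. The result is connected, has even degrees, and is shorter than OPT. □

**Proof of Theorem 3.1.** The bound on chords follows from (A2) and Lemma 2.2.

A run that covers $y$ and is not contained in $I(y)$ covers the left or the right half of $I(y)$. By Lemma 3.4 there are at most four such runs. A run contained in $I(y)$ is either a main run whose strand has both ends in $I(y)$, or a further run at a strand end in $I(y)$. There are at most $2+4$ of these. This proves (a).

Every turning point is joined to the end of a chord by a run that is not a main run. If the turning point lies in an interval free of chord ends, this run covers an endpoint of the interval. This proves (b).

Part (c) follows from (a), since $4+2\cdot10=24$. □

**Clear scales.** Let $K>4$, and suppose that
$$t_0\ge10\delta\rho(y)\qquad\text{and}\qquad K^{250}t_0\le\lambda\rho(y)/60. \tag{1}$$
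Consider the special points in $I(y)$, together with the ends of the edges that span $y$. There are at most 124 such points. So for some $t=K^{2i}t_0$ with $0\le i\le124$, none of them has its distance from $y$ in $[t/2,2Kt]$. We call $t$ a *clear scale*.

On the two sides of $y$, choose cut points $a^\pm$ at a distance in $[t/2,t]$ and $b^\pm$ at a distance in $[Kt,2Kt]$. Put
$$J^-=[b^-,a^-],\qquad J^0=[a^-,a^+],\qquad J^+=[a^+,b^+].$$
Every run that meets $J^+$ covers it, and at most two runs do so. The same holds for $J^-$.

## 4 The structure of optimal tours: spokes

Fix a centre $o$, a size $t>0$ and a ratio $K\ge K_0:=2^{12}$.

- A *single spoke* is an edge of $T$ with one end in $B(o,t)$ and the other end at distance at least $Kt$ from $o$.
- A *double spoke* is an interval $J$ of an arc whose ends are placed in the same way, which is covered by two runs, and which satisfies $\varepsilon\rho^*(J)\le t$.

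The direction of a spoke is the direction from $o$ to its far end. Two spokes are *opposite* if their angle is at least $\pi-8/\sqrt K$. Distinct spokes are *compatible* if the double ones are disjoint and no single one spans a point of a double one.

**Theorem 4.1** *Compatible spokes have the following properties.*

- *(a) A double spoke is opposite to every other spoke.*
- *(b) Among any three spokes, at least two of the three pairs are opposite.*
- *(c) If two single spokes $e,e'$ form an angle of at most $120^\circ$, then any two cities on different paths of $T-\{e,e'\}$ are more than $t$ apart.*

**Proof.** For (a) and (b), consider at most three spokes, and treat $o$ as a new vertex. Flatten both runs over each double spoke. Then replace each single spoke, and one of the two copies of each double spoke, by two straight edges through $o$. We obtain a closed walk through all cities of length at most $\mathrm{OPT}+12t$.

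Let $u,u'$ be the far ends of two spokes. Replacing $ou,ou'$ by $uu'$ keeps all degrees even. If it also keeps the graph connected, then Lemma 2.1 shows that the two spokes are opposite.

If one of the two spokes is double, its far end stays connected to $o$ through the remaining copy. This proves (a).

For (b), split the walk at its visits to $o$ into closed subwalks. Each subwalk has two edges at $o$, so at most one of the three pairs lies in a common subwalk. For any other pair, both subwalks stay attached to $o$ by their other ends.

For (c), let $e=pu$ and $e'=p'u'$ with $p,p'\in B(o,t)$. Replacing them by $pp'$ and $uu'$ saves at least $Kt/4-4t>2t$. So the result is disconnected, and its components have the same cities as the two paths of $T-\{e,e'\}$. If they came within distance $t$, a doubled edge would join them at a cost of at most $2t$. □

A *chain* is a sequence of distinct edges $x_1y_1,\dots,x_ky_k$ of $T$ such that $y_i$ and $x_{i+1}$ lie in a common core for every $i<k$. It starts at $x_1$ and ends at $y_k$, and it need not respect the orientation of $T$. A chain is *inner* if all its edges are inner. An inner chain *crosses* an interval if it starts on one side of the interval and ends on the other.

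We say that edge-disjoint chains *have spokes of size $t$* if there are compatible spokes, one for each chain, with a common centre, size $t$ and ratio $K_0$, such that each single spoke is an edge of its chain.

For a family $\mathcal P$ of disjoint sets of cities, called *parts*, let $H(\mathcal P)$ be the multigraph whose vertices are the parts and whose edges are the edges of $T$ between different parts.

**Corollary 4.2**

- *(a) Five edge-disjoint chains cannot have spokes.*
- *(b) Suppose that all parts have diameter at most $t$, and that three edge-disjoint paths of $H(\mathcal P)$ join the same two parts. Then three chains, one from each path, cannot have spokes of size $t$.*

**Proof.** (a) By Theorem 4.1(b), every spoke is within angle $1/4$ of the direction of the first spoke or of its reverse. Among five spokes, three would be nearly parallel. This contradicts Theorem 4.1(b).

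(b) Two of the three spokes form an angle of at most $120^\circ$. By Theorem 4.1(a) they are single spokes $e,e'$. By Theorem 4.1(c), every part lies within one path of $T-\{e,e'\}$. The union of the three paths of $H(\mathcal P)$ stays connected when $e$ and $e'$ are deleted. So all its parts lie on the same path of $T-\{e,e'\}$. But the two ends of $e$ lie on different paths. □

**Lemma 4.3** *Let $J$ be an interval between two cut points that contains no special point and has length at least $2\varepsilon\rho^*(J)$. Suppose that an inner chain crosses $J$.*

- *If $J$ contains no city, then one edge of the chain spans all of $J$.*
- *If $J$ contains a city, then two runs cover $J$, and no inner chain that is edge-disjoint from the given one crosses $J$.*

**Proof.** Consecutive edges of a chain meet within a cell. Hence every cut point in $J$ is spanned by an edge of the chain. This gives the first statement.

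For the second, let $b$ be the last city of a nonempty cell in $J$, and let $z$ be the right end of that cell. As $b$ is not special, an inner edge at $b$ spans $z$. As $b$ is marked, this edge belongs to no chain that crosses $J$. By Lemma 3.4 only one further edge can span $z$, and every crossing chain uses it. □

**Lemma 4.4** *Let $y$ and $t_0$ satisfy (1) with $K=K_0$. Edge-disjoint chains that start in the cell of $y$, and end at distance more than $\lambda\rho(y)/60$ from $y$, have spokes of some size $t\ge t_0$.*

**Proof.** Take a clear scale $t$ and the centre $y$. Follow each chain until it first leaves $J^-\cup J^0\cup J^+$, and keep the portion after its last visit to $J^0$.

No chord ends in $J^-\cup J^+$, and no edge spanning $y$ ends there. So this portion is either one chord, which is a single spoke, or an inner chain that crosses one of $J^\pm$ and has all its intermediate cities in that interval. In the second case Lemma 4.3 provides a single or a double spoke. It also shows that the spokes are compatible. □

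## 5 The structure of optimal tours: the law of reflection

For a chord $f$ with an end $y$ interior to an arc, let $\alpha(f,y)$ be the angle between $f$ and the tangent at $y$.

**Theorem 5.1** *Let a chord $f$ end at a city $y$ interior to an arc.*

- *(a) Suppose that an inner chain on this arc ends at distance at least $\kappa\rho(y)$ from $y$. Suppose also that it starts either in a core containing $y$, or at distance at least $\kappa\rho(y)$ on the other side of $y$. Then $\sin\alpha(f,y)\le\eta$.*
- *(b) Suppose that another chord $f'$ ends at $y'$, that $y$ and $y'$ are unmarked, and that $|yy'|\le2\kappa\rho(y)$. Then $|\sin\alpha(f,y)-\sin\alpha(f',y')|\le\eta$.*

**Proof.** Put $\rho=\rho(y)$ and $K=\eta^{-5}$. All spokes in this proof have centre $y$ and ratio $K$. Every chord ending in $J^0$ is a single spoke. By Theorem 4.1(b), any three compatible spokes are pairwise parallel or antiparallel, up to an angle of $16/\sqrt K\le\eta/2$.

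**(a)** Take a clear scale $t$ with $t_0=10\delta\rho$, so that $2Kt<\kappa\rho$. By symmetry, let the chain cross $J^+$.

If two runs cover $J^+$, then $J^+$ is a double spoke, and the claim follows from Theorem 4.1(a). Otherwise, by Lemma 4.3, one edge $e$ of the chain spans $J^+$, and no other edge spans any point of $J^+$. If $e$ spans $y$, the claim follows from Lemma 3.2.

So assume that the left end $x$ of $e$ lies in $J^0$, at $y$ or to its right. Then $x$ is unmarked, and $e$ is a single spoke. If a second chord ends in $J^0$, or if two runs cover $J^-$, we have three compatible spokes, and the claim follows.

We show that no case remains. Otherwise, since an even number of edges leaves $J^0$, these edges are just $e$ and $f$. The strand starting at $y$ then visits all cities of $J^0$ before it uses $e$. One of them is the last city of the cell of $x$, which lies to the right of $x$. Hence the run containing $e$ is preceded by a leftward run, and it contains that run. By Lemma 3.3, the leftward run is the first run. So the strand goes left from $y$ and then right to $x$, and it visits no city right of $x$ before using $e$. This is a contradiction.

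**(b)** Take a clear scale $t$ with $t_0=10\kappa\rho$, so that $2Kt\le\sqrt\kappa\,\rho$. The cells of $y$ and $y'$ lie in $J^0$. The direction of $f'$ differs by $O(\kappa/\lambda)$ from its direction as a spoke.

If a third chord ends in $J^0$, or if two runs cover $J^-$ or $J^+$, we have three compatible spokes, and the claim follows. Otherwise parity leaves two cases.

*Case 1: no run covers $J^-$ or $J^+$.* Say that $y$ is not to the right of $y'$. Since $y$ is unmarked, $J^0$ contains cities left of $y$. At least two edges leave the set of these cities. They are inner edges within $J^0$, and at most one of them ends at $y$. So one of them spans $y$. In the same way, some edge spans $y'$. By Lemma 3.2, both sines are at most $\eta$.

*Case 2: each of $J^-$ and $J^+$ is covered by exactly one run.* Let $u,u'$ be the far ends of $f,f'$. Let $v,v'$ be the unit vectors from $y$ towards them, and let $w$ be the rightward unit tangent at $y$.

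Flatten the run over $J^+$, join $a^+$ to $y$ by a doubled edge, and route $f'$ through $y$. This costs at most $5t$. Now replace $yu,yu'$ by $b^+u,b^+u'$. The graph stays connected and all degrees stay even. With $s=|yb^+|\ge Kt$, the replacement saves at least
$$s\,\langle v+v',w\rangle-O(\varepsilon s)-s^2/(\lambda\rho).$$
This saving is at most $5t$. Together with the same argument for $b^-$, we obtain
$$|\langle v+v',w\rangle|=O\big(1/K+\sqrt\kappa/\lambda\big).$$
So the squared cosines of the two angles differ by at most $\eta^2$, and their sines differ by at most $\eta$. □

## 6 The structure of optimal tours: narrow passages near a node

Let $r_0$ be the largest power of two not exceeding $\lambda/20$, and put $r_j=r_0\Lambda^{-j}$. For $j\ge0$, *window $j$* of a node $o$ is the region $r_{j+1}<|oy|\le r_j$. A window contains a bounded number of cells, and $\rho(y)=|oy|$ in it.

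A chain *crosses* a window, or any other annulus about $o$, if it starts inside the inner sphere, ends outside the outer sphere, and has all its other cities in the annulus.

**Theorem 6.1** *Any $k\le5$ edge-disjoint chains that cross a window have spokes whose size is at least the inner radius of the window. Hence at most four edge-disjoint chains cross a window.*

**Proof.** Let the radii be $r$ and $R=\Lambda r$. For a chord $f$, let $h(f)$ be the distance from $o$ to the line through $f$. If $f$ ends at a city $y$ in the window, then
$$h(f)=|oy|\sin\alpha(f,y)+O(\varepsilon R). \tag{2}$$

*Step 1: every chord of a crossing chain has $h\le2r$.*

Consider the first chord of the chain. If it starts within distance $3r/2$ of $o$, then $h\le3r/2$. Otherwise it is preceded by an inner chain that reaches back to $B(o,r)$. Theorem 5.1(a) and (2) then give $h\le2\eta R$.

Next let $f,f'$ be consecutive chords of the chain. They are linked through unmarked cities $y,y'$ on one arc. If $|yy'|\le2\kappa\rho(y)$, Theorem 5.1(b) applies. Otherwise Theorem 5.1(a) applies both at $y$ and at $y'$, with the inner chain between them. In either case,
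$$|h(f)-h(f')|\le3\eta R .$$

By Theorem 3.1(a), the number of chords with an end in the window is bounded in terms of $\lambda$, $m$ and $\Lambda$. Since $\eta$ is chosen after these constants, Step 1 follows.

*Step 2: few such chords end far from the inner sphere.*

Put $C=10/\theta$. Call a chord of $T$ *radial* if it has $h\le2r$ and has an end whose distance from $o$ lies in $[20Cr,R]$.

A radial chord that avoids $B(o,Cr)$ subtends an angle of at most $\arcsin(2/C)<\theta/2$ at $o$. By (A3), its other end lies outside $B(o,\lambda)$, and hence outside $B(o,20R)$. Applying Lemma 2.2 to $B(o,Cr)$ and to $B(o,R)$, we find that there are at most eight radial chords.

*Step 3: finding the spokes.*

Since $\Lambda$ is large, there is an annulus with radii $t_1<t_2$ in $[20Cr,R]$ that contains no end of a radial chord. We can take $t_1$ and $t_2$ to be powers of two, with $t_2/t_1$ larger than any prescribed absolute constant.

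Every given chain has a subchain that crosses this annulus. By Step 1, the subchain is a single chord or is inner.

Consider an arc that carries one of the inner subchains. If a chord ended on this arc at a distance from $o$ in $[2t_1,t_2/2]$, it would be radial by Theorem 5.1(a) and (2). So no chord ends there. By Theorem 3.1(b), this part of the arc contains at most 20 special points.

At most five arcs are involved. Hence there is a power of two $t$, with $[t,K_0t]\subset[2t_1,t_2/2]$, such that these arcs have no special point at a distance in $[t,K_0t]$. The single chords are spokes of size $t$. Lemma 4.3 supplies compatible spokes for the inner subchains.

The last statement of the theorem follows from Corollary 4.2(a). □

A *candidate* for window $j$ of $o$ is a set consisting of all cities in $B(o,r_{j+1})$ and some cores of the window.

**Corollary 6.2** *For every $o$ and $j$ there is a candidate $A_{o,j}$ such that all but at most four of the edges of $T$ leaving it go to marked cities of window $j$.*

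**Proof.** Take as parts the cores of the window, the set of cities in $B(o,r_{j+1})$, and the set of cities outside $B(o,r_j)$. Paths between the last two parts are crossing chains. Now apply Theorem 6.1 and Menger's theorem. □

We fix these sets. They are nested: $A_{o,j+1}\subseteq A_{o,j}$.

## 7 The structure of optimal tours: bounded treewidth

Let $\mathcal P^*$ consist of the nonempty sets $A_{o,3}$, over all nodes $o$, and of all cores outside these sets. Each $A_{o,3}$ has degree at most four in $H(\mathcal P^*)$.

The algorithm will have one variable for each edge of $H(\mathcal P)$, so we need the following blow-up $G(\mathcal P)$. Replace each core by a clique with one vertex for every edge of $T$ leaving the core. Replace each other part by a clique with one vertex for every incident edge of $H(\mathcal P)$. Join the two vertices that represent the same edge of $H(\mathcal P)$.

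**Theorem 7.1**

- *(a) If $\mathcal P$ is a family of cores on which $\rho$ varies by a factor of at most $\Lambda^4$, then $G(\mathcal P)$ has treewidth at most 45.*
- *(b) The graph $G(\mathcal P^*)$ has treewidth at most 51.*

We use the following observation.

**Lemma 7.2** *Let $w\ge2$. Suppose that every part $v$ belongs to a set $S_v\subseteq\mathcal P$ such that*

- *$S_v$ contains every part that is joined to $v$ by three edge-disjoint paths of $H(\mathcal P)$;*
- *at most $c$ edges of $H(\mathcal P)$ leave $S_v$;*
- *the cliques of $S_v$ induce a subgraph of $G(\mathcal P)$ of treewidth at most $w$.*

*Then $G(\mathcal P)$ has treewidth at most $w+c/2$.*

**Proof.** By the decomposition into 3-connected components [13], a graph of treewidth $k\ge3$ contains a subdivision of a 3-connected graph of treewidth $k$. Its branch vertices are pairwise joined by three internally disjoint paths. So they all lie in the cliques of one set $S_v$. At most $c/2$ of the subdivided edges leave these cliques, and deleting those edges lowers the treewidth by at most $c/2$. □

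**Proof of Theorem 7.1.** We first give an argument that is used in both parts. Let $v$ be a core, and let $y\in v$. Suppose that

- some $t_0$ satisfies (1) with $K=K_0$ and bounds the diameters of all parts;
- only cores come within distance $\lambda\rho(y)/30$ of $y$.

Let $S_v$ consist of the cores of the family that are contained in $I(y)$. Every other part lies at distance more than $\lambda\rho(y)/60$ from $y$. By Lemma 4.4 and Corollary 4.2(b), no such part is joined to $v$ by three edge-disjoint paths. By Theorem 3.1(c), at most 24 edges leave $S_v$.

Go through the cores of $S_v$ from left to right. For each core, form a bag containing its clique, and the left representatives of those edges within $S_v$ that span the left end of its cell. This is a path decomposition with bags of size at most $24+10$. So $S_v$ meets the conditions of Lemma 7.2 with $c=24$ and $w=33$.

**(a)** The argument applies to every core, with $t_0=10\delta\Lambda^4\rho(y)$. The treewidth is therefore at most $33+12=45$.

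**(b)** All parts of $\mathcal P^*$ have diameter at most $2r_3$. If $v$ is a core at distance more than $r_2$ from every node, the same argument applies with $t_0=\max\{2r_3,10\delta\rho(y)\}$.

Otherwise $v$ lies in $B(o,r_2)$ for a node $o$. A path from $v$ to a part outside $B(o,r_1)$ contains a chain that crosses window 1. By Theorem 6.1 and Corollary 4.2(b), there cannot be three edge-disjoint paths to such a part.

Let $S_v$ consist of the parts contained in $A_{o,0}$. At most four edges of $H(\mathcal P^*)$ leave $S_v$. Apart from $A_{o,3}$, whose clique has at most four vertices, $S_v$ is a family as in (a). So here we have $c=4$ and $w=49$.

The proof of Lemma 7.2 uses only one set $S_v$. Hence the treewidth is at most $\max\{33+12,\ 49+2\}=51$. □

## 8 The algorithm

This section proves Theorem 1.1. From now on, hidden constants may depend on $\mathcal C$.

**Tokens and lists.** The *depth* of a marked city is $j$ if it lies in window $j$ of a node, $\infty$ if it is a node, and $-1$ otherwise.

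For the analysis, choose one end of each edge of $T$ as its *token*. If the edge has a marked end, choose a marked end of least depth. By Corollary 6.2, all but four of the edges leaving $A_{o,j}$ have a marked city of window $j$ as their token.

Let $A$ be a set of cities. Extend every maximal path of $T$ within $A$, at both ends, to the token of the adjacent edge. Let $L(A)$ be the list of pairs of ends of the resulting walks, and let $c(A)$ be their total length. If $A$ is partitioned into subsets, the walks of the subsets join at tokens to form the walks of $A$, and the values of $c$ add up.

A *cover* of $A$ for a list of pairs of cities is a collection of walks, one between the members of each pair, that together visit all of $A$. The walks may visit other cities as well. For the empty list, a cover is a closed walk through $A$.

A *table* for $A$ stores covers for certain lists. It is *good* if it stores a cover of length at most $c(A)$ for $L(A)$. A good table for the set of all cities contains a closed walk of length OPT, which we shortcut to an optimal tour.

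**Gluing.** Suppose that $A$ is partitioned into boundedly many sets, with tables whose lists have bounded length. A *pattern* specifies the number of walks in each set, and how these walks are concatenated into walks for $A$. There are only boundedly many patterns.

In a pattern, we fix some of the meeting points and leave the others as variables that range over all $n$ cities. The total length is then a sum of table entries. Join two variables if they occur in the same entry. If the resulting graph has treewidth at most $w$, dynamic programming minimizes the sum in $O(n^{w+1})$ time [1]. Any solution of finite value is a valid cover of $A$, whether or not the pattern comes from $T$.

**Phase 1: cores.** For every core, compute a table for all lists with at most 24 ends. Build it by adding the cities of the core from left to right. By Theorem 3.1(c), at most 24 edges of $T$ leave each prefix. At most two edges join a prefix to the next city, so each entry is found by trying $O(n^2)$ possibilities. By induction, all these tables are good. The phase takes $O(n^{27})$ time.

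**Phase 2: nodes.** For every node $o$, process its windows from the inside outwards. For every candidate of window $j$, compute a table for all lists in which

- each marked city of the window is used as an end at most twice, and
- at most four further ends are arbitrary cities.

There are $O(1)$ candidates and $O(n^4)$ lists. The table for $A_{o,j}$ has an entry for $L(A_{o,j})$.

We begin with an index $j\ge3$ for which $B(o,r_j)$ contains no city other than possibly $o$. Its tables are trivial.

To treat a candidate $A$ for window $j$, try every candidate $A'$ for window $j+1$ and every pair of lists for $A$ and $A'$. The set $A\setminus A'$ consists of cores from these two windows and of the marked cities of window $j+1$. Glue $A'$, these cores, and these marked cities, taken as single cities.

The meeting points between two cores are the variables. Every other meeting point is either given by one of the two lists, or is chosen among the marked cities of window $j+1$. Try all patterns whose variable graph has treewidth at most 45, and keep the best cover for each list of $A$.

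For $A=A_{o,j}$ and $A'=A_{o,j+1}$, the tokens of $T$ are of the kind just described. The variable graph is a minor of $G(\mathcal P)$, where $\mathcal P$ is the family of cores in $A\setminus A'$. By Theorem 7.1(a), the pattern of $T$ is among those tried. By induction, the table for every $A_{o,j}$ is good.

If windows $j$ and $j+1$ contain no city, nothing changes and the step is skipped. There remain $O(n)$ steps, each taking $O(n^8\cdot n^{46})$ time. The phase takes $O(n^{55})$ time.

**Phase 3: the whole tour.** Try every choice of one candidate for window 3 at each node. Glue these candidates, the remaining cores, and the remaining marked cities into a closed walk. The number of these sets is bounded in terms of $\mathcal C$.

An edge of $T$ at a remaining marked city has a remaining marked city as its token, because marked cities inside the candidates have depth at least four. We enumerate these meeting points, and let all the others be variables. Try all patterns whose variable graph has treewidth at most 51.

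For the candidates $A_{o,3}$, the variables of the pattern of $T$ are the edges of $H(\mathcal P^*)$. By Theorem 7.1(b), this pattern is tried. So the best closed walk found has length OPT. The phase takes $O(n^{52})$ time, and Theorem 1.1 is proved. □

## 9 Half-lines

To prove Theorem 1.2, we treat infinity as one more node. Let $\theta$ also bound the angles between the directions of the half-lines from below, and let $m$ also bound their number.

Cut each half-line far beyond all intersections and all compact curves. Cut so far out that the remaining *tails* lie in narrow cones about their directions, as seen from the origin $O$. Subdivide the compact remainder as in Lemma 2.3. Regard each tail as an arc, with $\rho(y)$ the distance to its endpoint. Properties (A2) and (A3) still hold, and Sections 3 to 6 did not use the upper bound on the length of an arc.

Choose a power of two $R_0$ so large that the following hold outside $B(O,R_0)$:

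- only tails remain;
- they are radial up to angle $\varepsilon$;
- $\rho(y)$ is within a factor $1\pm\varepsilon$ of $|Oy|$.

From radius $R_0$ onwards, place the cut points at $|Oy|=2^{i\delta}$. Window $j$ at infinity is the region $\Lambda^jR_0<|Oy|\le\Lambda^{j+1}R_0$, and its marked cities have depth $j$. Within $B(O,\Lambda^4R_0)$, add finitely many cut points so that all cells on the tails have diameter at most $\delta$. This does no harm, since the structural proofs use only an upper bound on cell diameters.

The proof of Theorem 6.1 applies to these windows with $o=O$. In Step 2, a radial chord that avoids $B(O,Cr)$ would join two different tails and subtend an angle of at least $\theta/2$, so no such chord exists. We thus obtain sets $A_{\infty,j}$ as in Corollary 6.2. Each consists of all cities beyond window $j$ and some cores of that window. Phase 2 computes their tables from the outside inwards.

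Let $\mathcal P^*$ be defined as before on the cities outside $A_{\infty,3}$. All its parts have diameter at most $2r_3$, so Theorem 7.1(b) holds with the same proof. In Phase 3 we also enumerate a candidate at infinity and its list. This costs an extra factor $O(n^4)$, for a total of $O(n^{56})$.

Finally, a line is a union of two half-lines with opposite directions, so pairwise non-parallel lines are covered. □

## 10 Conclusion

For curves without tangential contacts, the number of curves, the number of crossings and the number of branches at a crossing affect only the constant factor in the running time. The argument does not extend to tangent curves or to unbounded parallel lines, because between such mirrors a billiard path can be reflected arbitrarily often. It remains open whether the exponent can be lowered to the value 2 that is achieved in [3] for the coordinate axes.
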